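# A SHORT PROOF THAT CONTINUOUS GREEDY WIRE-SIZING CONVERGES LINEARLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy wire-sizing algorithm GWSA minimizes the weighted Elmore delay of a routing tree by re-sizing its $n$ segments from the top down. For continuous widths, Chu and Wong proved that it converges to the optimum from any starting solution and reaches relative precision $\epsilon$ in $O(n\log\frac1\epsilon)$ time. The hidden constant depends on the electrical parameters and the width bounds. Under the same assumptions (positive resistances, capacitances and width bounds), we derive both results from one inequality: each iteration shrinks the largest relative error of the widths by a fixed factor. The proof examines only the segment with the largest error. The resulting error bound is at least as strong as the original one.

## 1. INTRODUCTION

Much of the delay of a VLSI circuit comes from its wires, and the choice of wire widths is one way to control it. A wider segment has less resistance, but it puts more capacitance on everything upstream. The weighted sink delay problem asks for the widths that best balance these effects in a routing tree under the Elmore model [6].

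In [5], Cong and Leung introduced GWSA for discrete widths. The algorithm repeatedly visits the segments and gives each the best width for the current widths of the others. In [2], Chen and Wong treated continuous widths and proved convergence to the optimum when all widths start at their minimum or all start at their maximum.

In [3], Chu and Wong removed the restriction on the start and proved linear convergence. Their proof compares consecutive iterates. It bounds the changes in both resistance and capacitance, carries these bounds through an iteration by induction on the segments, and estimates an infinite product by power series. It relies on [2] for the optimality of the limit.

Later work covers wider classes of objectives. Chu and Wong [4] treated unary geometric programs. Rautenbach and Szegedy [8] gave a short proof of linear convergence for cyclic minimization of $\sum a_{ij}x_i/x_j+\sum(b_ix_i+c_i/x_i)$ over a box, under positivity assumptions. Our detailed comparison is with the conference text of [3]. We could not consult the proofs in its journal version, in [4] or in [8], and we describe [8] from memory.

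In this paper, we use a feature of GWSA that the analysis in [3] leaves unused. In a top-down iteration, each segment sees only *new* widths upstream and only *old* widths downstream. Take the segment with the largest relative error after an iteration, and suppose its width is $s>1$ times the optimal one. In the formula for its squared width, the resistance contributes a factor of at most $s$, because no other new width is worse. The capacitance contributes a factor $\gamma$ determined by the old widths. Hence $s^2\le\gamma s$, or $s\le\gamma$. Since part of the capacitance is fixed, $\gamma-1$ is only a fraction of the old error.

This argument and its mirror image for $s<1$ are the whole proof. They need no induction on the segments, no contraction estimate for the resistance, no logarithmic change of variables, no infinite product, and no convexity or fixed-point theorem. They do use the top-down order, which is part of GWSA, and we make no claim about the wider classes in [4, 8].

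The ingredients have precedents. The damping effect of the fixed capacitance and the treatment of the width bounds come from Lemmas 2 and 3 of [3]. Selecting the largest new error and absorbing the already updated terms is a textbook way to analyze the Gauss–Seidel method for diagonally dominant linear systems [1]. Comparing iterates with a fixed point by monotonicity and scaling is familiar in power control [7, 9]. Our contribution is to combine these ideas so that the resistance factor cancels. No result from these works is assumed.

Section 2 describes the problem and the algorithm. Section 3 contains the proof. Section 4 compares the constants with those of [3].

## 2. THE SIZING PROBLEM AND THE ALGORITHM GWSA

We mostly keep the notation of [3]. A routing tree has a driver of resistance $R_D$ at its root, segments $W_1,\dots,W_n$, and sinks $N_1,\dots,N_m$ at its leaves. Sink $N_k$ has load $c_k^s\ge0$ and weight $\lambda_k\ge0$, with $\sum_k\lambda_k=1$. A *solution* is a vector $\boldsymbol x$ of widths with $L_i\le x_i\le U_i$. Segment $W_i$ has resistance $\widehat r_i/x_i$, area capacitance $\widehat c_ix_i$ and fringing capacitance $f_i\ge0$.

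Write $ans(W_i)$ for the segments strictly above $W_i$, and $dec(W_i)$ for the segments and sinks strictly below it. Define

$$
\mu_i=\sum_{N_k\in dec(W_i)}\lambda_k,\qquad
b_i=\frac{f_i}{2}+\sum_{W_j\in dec(W_i)}f_j+\sum_{N_k\in dec(W_i)}c_k^s,
$$

$$
R_i(\boldsymbol x)=\sum_{W_j\in ans(W_i)}\frac{\mu_j\widehat r_j}{x_j},\qquad
C_i(\boldsymbol x)=\sum_{W_j\in dec(W_i)}\widehat c_jx_j .
$$

Thus $b_i$ is the fixed capacitance driven by $W_i$, written $\frac{f_i}{2}+C_i^{fs}$ in [3]. Throughout, we assume

$$
R_D,\ \widehat r_i,\ \widehat c_i,\ b_i>0\quad\text{and}\quad 0<L_i\le U_i<\infty\qquad\text{for all } i. \tag{A}
$$

These assumptions are implicit in [3]. Positive sink loads are enough to give $b_i>0$.

The Elmore delay $D_k(\boldsymbol x)$ of sink $N_k$ is $R_D$ times the total capacitance of the tree, plus the sum of

$$
\frac{\widehat r_j}{x_j}\left(\frac{\widehat c_jx_j}{2}+C_j(\boldsymbol x)+b_j\right)
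$$

over the segments $W_j$ between the driver and $N_k$. The problem is to find a solution minimizing

$$
D(\boldsymbol x)=\sum_k\lambda_kD_k(\boldsymbol x)
=R_D\sum_j\widehat c_jx_j+\sum_j\frac{\mu_j\widehat r_j}{x_j}\bigl(C_j(\boldsymbol x)+b_j\bigr)+\text{constant}. \tag{1}
$$

To state the re-sizing rule, let

$$
q_i(\boldsymbol y,\boldsymbol x)=\sqrt{\frac{\mu_i\widehat r_i}{\widehat c_i}\cdot\frac{C_i(\boldsymbol y)+b_i}{R_i(\boldsymbol x)+R_D}},
\qquad
[q]_i=\min\{U_i,\max\{L_i,q\}\}.
$$

The rule is from [2, 3]. We include its proof for completeness.

**Lemma 1** *If the other widths in $\boldsymbol x$ are held fixed, the unique best width of $W_i$ is $[q_i(\boldsymbol x,\boldsymbol x)]_i$.*

**Proof:** The terms of (1) that involve $x_i$ add up to $Ax_i+B/x_i$, where

$$
A=\widehat c_i\bigl(R_i(\boldsymbol x)+R_D\bigr)>0,\qquad B=\mu_i\widehat r_i\bigl(C_i(\boldsymbol x)+b_i\bigr)\ge0
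$$

do not depend on $x_i$. This function strictly decreases up to $\sqrt{B/A}$ and strictly increases after it. □

**ALGORITHM GWSA:**

- **S1.** Take any starting solution.
- **S2.** Compute all $\mu_i$ and $b_i$ from the bottom up.
- **S3.** Compute all $C_i$ from the bottom up.
- **S4.** Visit the segments from the top down. At $W_i$, compute $R_i$ from the current widths and re-size $W_i$ by Lemma 1.
- **S5.** Return to S3 if any width has changed.

An *iteration* consists of S3 and S4. Each of $\mu_i$, $b_i$ and $C_i$ is obtained from the values at the children of $W_i$, and $R_i$ from the value at its parent. So S2 and each iteration take $O(n)$ time.

## 3. A SHORT CONVERGENCE ANALYSIS OF GWSA

In this section, we bound the effect of one iteration (Lemma 2). Convergence (Theorem 1) and the run time (Theorem 2) then follow directly.

Suppose an iteration turns $\boldsymbol y$ into $\boldsymbol x$. When $W_i$ is visited, all of its ancestors and none of its descendants have been re-sized. Therefore

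$$
x_i=[q_i(\boldsymbol y,\boldsymbol x)]_i\qquad\text{for all } i. \tag{2}
$$

Fix an optimal solution $\boldsymbol x^*$, which exists because $D$ is continuous on a compact box. No change of a single width improves it, so Lemma 1 gives

$$
x_i^*=[q_i(\boldsymbol x^*,\boldsymbol x^*)]_i\qquad\text{for all } i. \tag{3}
$$

Let

$$
E(\boldsymbol x)=\max_i\frac{|x_i-x_i^*|}{x_i^*},\qquad
\alpha=\max_i\frac{C_i(\boldsymbol x^*)}{C_i(\boldsymbol x^*)+b_i}<1 .
$$

**Lemma 2** *If an iteration turns $\boldsymbol y$ into $\boldsymbol x$, then $E(\boldsymbol x)\le\alpha E(\boldsymbol y)$.*

**Proof:** Choose $i$ attaining the maximum in $E(\boldsymbol x)$, and let $s=x_i/x_i^*$. We may assume $s\ne1$. Then $\mu_i>0$, since otherwise $x_i=x_i^*=L_i$. The numbers $q=q_i(\boldsymbol y,\boldsymbol x)$ and $q^*=q_i(\boldsymbol x^*,\boldsymbol x^*)$ satisfy

$$
\left(\frac{q}{q^*}\right)^2=\gamma\rho,\qquad\text{where}\quad
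\gamma=\frac{C_i(\boldsymbol y)+b_i}{C_i(\boldsymbol x^*)+b_i},\quad
\rho=\frac{R_i(\boldsymbol x^*)+R_D}{R_i(\boldsymbol x)+R_D}.
$$

*Case 1) $s>1$.* Here $x_i>L_i$ and $x_i^*<U_i$, so (2) and (3) give $x_i\le q$ and $x_i^*\ge q^*$. By the choice of $i$, we have $1/x_j^*\le s/x_j$ for all $j$, so $\rho\le s$. Hence $s^2\le\gamma\rho\le\gamma s$, and $1<s\le\gamma$.

*Case 2) $s<1$.* Here $x_i<U_i$ and $x_i^*>L_i$, so $x_i\ge q$ and $x_i^*\le q^*$. By the choice of $i$, we have $1/x_j^*\ge s/x_j$ for all $j$, so $\rho\ge s$. Hence $s^2\ge\gamma\rho\ge\gamma s$, and $\gamma\le s<1$.

In both cases,

$$
E(\boldsymbol x)=|s-1|\le|\gamma-1|
=\frac{\bigl|\sum_{W_j\in dec(W_i)}\widehat c_j(y_j-x_j^*)\bigr|}{C_i(\boldsymbol x^*)+b_i}
\le\frac{C_i(\boldsymbol x^*)\,E(\boldsymbol y)}{C_i(\boldsymbol x^*)+b_i}
\le\alpha E(\boldsymbol y).\qquad\square
$$

Let $\boldsymbol x^{(t)}$ be the solution after $t$ iterations, with the sequence continued as a constant if GWSA stops. Let $\Delta=\max_i(U_i-L_i)/L_i$.

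**Theorem 1** *Under (A), the optimal solution $\boldsymbol x^*$ is unique, and GWSA converges to it from every starting solution. For all $t\ge0$,*

$$
E(\boldsymbol x^{(t)})\le\alpha^tE(\boldsymbol x^{(0)})\le\Delta\alpha^t .
$$

**Proof:** Apply Lemma 2 $t$ times, and note that $|x_i^{(0)}-x_i^*|\le U_i-L_i$ and $x_i^*\ge L_i$. The iterates thus converge to $\boldsymbol x^*$. Since $\boldsymbol x^*$ was an arbitrary optimal solution, there is only one. □

**Theorem 2** *Assume (A) and let $0<\epsilon\le\frac12$. From every starting solution, GWSA achieves $|x_i-x_i^*|/x_i^*\le\epsilon$ for all $i$ within*

$$
\left\lceil\frac1{1-\alpha}\ln\frac{1+\Delta}{\epsilon}\right\rceil
$$

*iterations. The time taken is $O(n\log\frac1\epsilon)$, with a constant depending only on $\alpha$ and $\Delta$.*

**Proof:** For this many iterations $t$, the error is at most $\Delta\alpha^t\le\Delta e^{-(1-\alpha)t}\le\epsilon$. Each iteration takes $O(n)$ time. □

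## 4. COMPARISON OF THE BOUNDS

We now check that the shorter proof loses nothing in the constants. With $\boldsymbol U=(U_1,\dots,U_n)$ and $\overline R_i=\sum_{W_j\in ans(W_i)}\widehat r_j/L_j$, the convergence ratio in [3] is

$$
\alpha_0=\max_i\max\left\{\frac{\overline R_i}{\overline R_i+R_D},\ \frac{C_i(\boldsymbol U)}{C_i(\boldsymbol U)+b_i}\right\}.
$$

(The conference text prints $ans$ in the capacitance sum, where the definition of $C_i$ requires $dec$.) The error bound proved there is

$$
E(\boldsymbol x^{(t)})\le\frac{1+\Delta}{1-\alpha_0}\,\Delta\alpha_0^t,
$$

and the run time stated there treats $\alpha_0$ and $\Delta$ as constants. Since $C_i(\boldsymbol x^*)\le C_i(\boldsymbol U)$, we have $\alpha\le\alpha_0$. Theorem 1 therefore implies this bound, even without the factor $(1+\Delta)/(1-\alpha_0)$. It also quantifies the benefit of a good starting solution, which [3] demonstrated experimentally: the error bound is proportional to the initial error.

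Both $\alpha$ and $\alpha_0$ depend on the tree and may approach 1 as it grows. However, $\alpha$ has no resistance term, so a condition on the individual segments keeps it away from 1.

**Corollary 1** *Assume (A), and suppose $\widehat c_jU_j\le\kappa f_j$ for every segment. Then, for $0<\epsilon\le\frac12$, GWSA reaches precision $\epsilon$ within $\lceil(1+\kappa)\ln\frac{1+\Delta}{\epsilon}\rceil$ iterations. This count does not depend on the size or shape of the tree, the driver resistance, the loads or the sink weights.*

**Proof:** For every $i$, we have $C_i(\boldsymbol x^*)\le\kappa\sum_{W_j\in dec(W_i)}f_j\le\kappa b_i$. Hence $1/(1-\alpha)\le1+\kappa$, and Theorem 2 applies. □

For example, take a chain of $n$ identical segments with $f_j>0$, $L_j<U_j$ and a fixed driver. Then $1-\alpha_0=O(1/n)$, so for fixed $\epsilon$ the iteration bound obtained from $\alpha_0$ grows at least linearly in $n$. The bound in Corollary 1 stays constant.
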